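# A Phase Transition in Online Population Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the simplex model of population control, a linear policy decides both how to treat individuals and what fraction of them to treat. Existing regret guarantees cover only policies that treat the same fraction in every state. We ask how far this restriction can be relaxed.

Let the treated fraction vary by at most a small $\delta$, and let the policy mix in time $\tau$. We show that the worst-case regret jumps from $\tilde O(\sqrt T)$ to $\Omega(T)$, and we locate the jump up to universal constant factors. It occurs at $\tau\asymp1/\delta$ if the whole population may be treated, and at $\tau\asymp\ln(1/\delta)/\delta$ under any fixed cap. Even below this threshold, efficient sublinear regret is impossible for inverse-polynomial $\delta$ unless $\mathsf{NP}=\mathsf{RP}$.

## 1 Introduction

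The size of an intervention usually depends on the condition of the population: more people are treated when more are infected. Golowich, Hazan, Lu, Rohatgi and Sun (2024) model interventions by the *simplex linear dynamical system* (simplex LDS)
$$x_{t+1}=(1-\gamma_t)\big[(1-\|u_t\|_1)Ax_t+Bu_t\big]+\gamma_tw_t. \tag{1}$$
Here $x_t$ is a distribution over $d$ categories, the *strength* $\|u_t\|_1$ is the fraction treated, and an adversary adds newcomers with distribution $w_t$. Their algorithm, GPC-Simplex, competes with linear policies $u_t=Kx_t$ that mix in time $\tau$ and whose strength does not depend on the state. They support the first condition with a lower bound. The second is adopted so that the closed loop is a Markov chain and its mixing time is defined.

The second condition excludes a great deal. With no perturbations, $B$ the identity, and
$$A=\begin{pmatrix}1&0&1\\0&1&0\\0&0&0\end{pmatrix},\qquad K=\begin{pmatrix}1-\beta&0&\xi\\0&1-\theta&0\\0&\theta&1-\xi\end{pmatrix},$$
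the closed loop is exactly the SIR model with loss of immunity:
$$S'=S-\beta SI+\xi R,\qquad I'=I+\beta SI-\theta I,\qquad R'=R+\theta I-\xi R.$$
The strength of this policy varies by $\beta$.

**How much may the strength vary?** Call the difference between the largest and smallest strength of a linear policy its *modulation*. Let $\mathcal K_{\tau,\delta}$ be the class of linear policies with modulation at most $\delta$ that mix in time $\tau$. We determine when a controller can compete with this class.

### 1.1 Our Results

**A sharp threshold.** Suppose the admissible strengths form an interval $[\underline\alpha,\overline\alpha]$ with $\underline\alpha<\overline\alpha$, and set
$$\tau^\star(\delta):=\begin{cases}1/\delta&\text{if }\overline\alpha=1,\\ \ln(1/\delta)/\delta&\text{if }\overline\alpha<1.\end{cases}$$

**Theorem 1** (Informal version of Theorems 6 and 7). *There are universal constants $c,C>0$ such that, for every such interval and all sufficiently small $\delta$:*

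- *If $\tau\le c\,\tau^\star(\delta)$, regret $\tilde O(d\tau^{3/5}\sqrt T)$ against $\mathcal K_{\tau,\delta}$ is achievable for all $A,B$.*
- *If $\tau\ge C\tau^\star(\delta)$, there are $A,B$, independent of $T$, for which every controller has regret $\Omega(T)$.*

Thus a finite-dimensional class of globally, exponentially convergent policies can be unlearnable. The adversary holds the closed loop in a region where nearby trajectories separate. This exposes the digits of a policy parameter one after another, and the adversary bets on each.

**Computation.** Below the threshold, ignoring the modulation costs $O(\delta\tau T)$. Efficient controllers cannot improve on this by more than polynomial factors in the system parameters.

**Theorem 2** (Informal version of Theorem 8). *Let $\tau=d$ and $\delta=d^{-k}$ for any fixed $k\ge2$. Unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time controller has regret $c\,\delta T/d^2+\mathrm{poly}(d)\,T^{1-\varepsilon}$ against $\mathcal K_{\tau,\delta}$.*

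### 1.2 Related work

**Online non-stochastic control.** Golowich et al. (2024) adapted the framework of Agarwal et al. (2019) to the simplex. Their simplex lower bound uses non-mixing comparators and strengths $O(1/T)$, so that early mistakes cannot be undone. Ours use mixing comparators and a fixed control set. Lu, Sun and Zhang (2025) treat partial observations at a fixed strength.

Following simulated policies with a rarely switching experts algorithm is a known technique (Abbasi-Yadkori et al., 2013; Emek et al., 2020). Xu (2026) develops it for general policy classes on unconstrained linear systems. We use this technique. Our contribution is to determine when mixing implies the contraction under perturbations that it needs here, a property of the kind assumed by Lin et al. (2023).

Minasyan et al. (2021) show that optimizing over feedback policies is NP-hard for time-varying systems, which does not exclude improper learning. Theorem 2 applies to arbitrary controllers and known, time-invariant $A,B$. The betting argument adapts the online lower bound for thresholds (Littlestone, 1988; Ben-David et al., 2009).

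**Population models.** Forcing is known to destabilize epidemic models (Aron and Schwartz, 1984). Our five-category example borrows the competition between year classes in periodical insects (Bulmer, 1977). The conditioned kernels in Lemma 14 come from the stability theory of Feynman–Kac flows (Del Moral and Guionnet, 2001).

## 2 Definitions and setup

**Notation.** Throughout, $d\ge2$, $\Delta^d$ is the simplex, and $\|\cdot\|$ is the $\ell_1$ norm or the operator norm it induces. The entrywise minimum is $\wedge$. For a column-stochastic matrix $M$, the Dobrushin coefficient is
$$\kappa(M):=\tfrac12\max_{i,j}\|Me_i-Me_j\|=1-\min_{i,j}\|Me_i\wedge Me_j\|.$$
It equals the norm of $M$ on zero-sum vectors, so it is submultiplicative. The constants $c,C$, and those hidden in $O(\cdot)$, are universal. The notation $\tilde O$ also hides logarithms.

### 2.1 Dynamical systems

**Definition 3** (Simplex LDS; Golowich et al., 2024). A *plant* consists of column-stochastic $A,B\in\mathbb R^{d\times d}$ and a control set $\mathcal I=\{u\ge0:\underline\alpha\le\|u\|\le\overline\alpha\}$, where $0\le\underline\alpha\le\overline\alpha\le1$. An oblivious adversary chooses $x_1\in\Delta^d$, perturbations $(\gamma_t,w_t)\in[0,1]\times\Delta^d$, and convex costs with
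$$|c_t(x,u)-c_t(x',u')|\le L(\|x-x'\|+\|u-u'\|).$$
The state evolves by (1).

The controller knows the plant. It sees $x_t$, plays $u_t\in\mathcal I$, and then sees $c_t$, $\gamma_t$ and $x_{t+1}$. It can therefore recover $\gamma_tw_t$ and simulate the trajectory $(x_t(K),u_t(K))$ of any policy. Its regret against a nonempty class $\mathcal K$ is
$$\mathbb E\sum_{t=1}^Tc_t(x_t,u_t)-\inf_{K\in\mathcal K}\sum_{t=1}^Tc_t(x_t(K),u_t(K)).$$

### 2.2 Comparator class and mixing

A linear policy $x\mapsto Kx$ is admissible exactly when every column of $K$ lies in $\mathcal I$. Write $a_j:=\|Ke_j\|$, with extremes $a_{\min}$ and $a_{\max}$. The closed loop is $x_{t+1}=(1-\gamma_t)F_K(x_t)+\gamma_tw_t$, where
$$F_K(x):=(1-\langle a,x\rangle)Ax+BKx.$$

**Definition 4.** For an integer $\tau\ge1$, the class $\mathcal K_{\tau,\delta}$ consists of the admissible $K$ with $a_{\max}-a_{\min}\le\delta$ for which some $\pi\in\Delta^d$ satisfies
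$$\|F_K^t(p)-\pi\|\le2\cdot4^{-\lfloor t/\tau\rfloor}\qquad\text{for all }p\in\Delta^d,\ t\ge0.$$

The class $\mathcal K^\triangle_\tau$ of Golowich et al. requires $a_{\max}=a_{\min}$ and $\|F_K^\tau(p)-\pi\|\le1/4$ for all $p$, with $\pi$ stationary. By submultiplicativity, $\mathcal K_\tau^\triangle\subseteq\mathcal K_{\tau,0}\subseteq\mathcal K_{2\tau}^\triangle$.

**Definition 5** (Sensitivity). Let $\lambda_k(K)$ be the supremum, over perturbation sequences, of the Lipschitz constant of the $k$-step closed-loop map. Put $S(K):=\sum_{k\ge0}\lambda_k(K)$. Note that $\lambda_{j+k}\le\lambda_j\lambda_k$.

## 3 Online Algorithm and Theoretical Guarantee

**Algorithm description.** A *reference* is a deterministic controller run on a simulated copy of the system. It comes with a *tracking rule* that steers the true state toward the simulated one.

> **Algorithm 1.** Given $N$ references, at each time $t$:
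> 1. Obtain an index $i$ from the experts algorithm of Fact 9.
> 2. Play the control given by the tracking rule of reference $i$.
> 3. Charge each reference the cost of its simulated state and control, and advance all simulations.

**Main guarantee and proof overview.**

**Theorem 6.** *Let $T\ge2$. On every plant, Algorithm 1 with suitable references has the following regret against $\mathcal K_{\tau,\delta}$.*

*(a) If $\delta\tau\le1/20$, the regret is $O(Ld\sqrt{\tau T\ln T})$.*

*(b) For each $\overline\alpha<1$ there is $\delta_0>0$ such that, if $0<\delta\le\delta_0$ and $\delta\tau\le\ln(1/\delta)/400$, the regret is $O(Ld\tau^{3/5}\sqrt{T\ln T})$.*

*(c) If $\underline\alpha>0$, then for every $\tau$ the regret is $O\big(Ld\sqrt{T(\delta T+\ln T)/\underline\alpha}\big)$.*

*(d) If $\delta\tau\le1/20$, regret $\tilde O(L\tau^{7/2}\sqrt{dT})+O(L\delta\tau T)$ is achieved in time $\mathrm{poly}(d,\tau,T)$.*

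The main task is to bound $S(K)$. For (a), we compare the closed loop with a Markov chain. That comparison fails when $\delta\tau\gg1$, so for (b) we write the closed loop as a normalized product of nonnegative matrices that depend on past strengths. A concentration argument shows that this dependence is polynomially small in $\delta$. The product forgets its starting point at rate $e^{-O(\delta\tau)}/\tau$, which dominates until $\delta\tau\asymp\ln(1/\delta)$.

**Lower bounds.**

**Theorem 7.** *Let $0<\delta\le\overline\alpha-\underline\alpha$. In each case below there is a plant with control set $\mathcal I$ on which, for all $T\ge C\delta^{-3}$, every controller has at least the stated worst-case regret against $\mathcal K_{\tau,\delta}$.*

*(a) If $\overline\alpha=1$ and $\tau\ge C/\delta$, the regret is $cL\sqrt\delta\,T$, with $d=5$.*

*(b) If $\tau\ge C\delta^{-1}\ln(2/\delta)$, the regret is $cL\delta^{3/2}T/\ln(2/\delta)$, with $d=O(\delta^{-1}\ln(2/\delta))$.*

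The rate in (a) is tight. For $d=5$ and strengths in $[1/2,1]$, Theorem 6(c) gives a matching $O(L\sqrt\delta\,T)$.

**Theorem 8.** *Fix an integer $k\ge2$ and $\varepsilon>0$. Let $[\underline\alpha,\overline\alpha]=[0,1]$, $\tau=d$ and $\delta=d^{-k}$. Suppose a randomized controller runs in time polynomial in $d$, $T$ and the input length, and always has regret at most*
$$cL\delta T/d^2+L\,\mathrm{poly}(d)\,T^{1-\varepsilon}$$
*against $\mathcal K_{\tau,\delta}$. Then $\mathsf{NP}=\mathsf{RP}$. This holds even if costs and perturbations are periodic and known in advance.*

## References

- Y. Abbasi-Yadkori, P. Bartlett, V. Kanade, Y. Seldin, C. Szepesvári (2013). Online learning in Markov decision processes with adversarially chosen transition probability distributions. *NeurIPS*.
- N. Agarwal, B. Bullins, E. Hazan, S. Kakade, K. Singh (2019). Online control with adversarial disturbances. *ICML*.
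- J. Aron, I. Schwartz (1984). Seasonality and period-doubling bifurcations in an epidemic model. *J. Theor. Biol.*
- S. Ben-David, D. Pál, S. Shalev-Shwartz (2009). Agnostic online learning. *COLT*.
- M. Bulmer (1977). Periodical insects. *American Naturalist*.
- P. Del Moral, A. Guionnet (2001). On the stability of interacting processes with applications to filtering and genetic algorithms. *Ann. Inst. H. Poincaré Probab. Statist.*
- Y. Emek, R. Lavi, R. Niazadeh, Y. Shi (2020). Stateful posted pricing with vanishing regret via dynamic deterministic Markov decision processes. *NeurIPS*.
- S. Geulen, B. Vöcking, M. Winkler (2010). Regret minimization for online buffering problems using the weighted majority algorithm. *COLT*.
- N. Golowich, E. Hazan, Z. Lu, D. Rohatgi, Y. J. Sun (2024). Online control in population dynamics. arXiv:2406.01799.
- Y. Lin, J. Preiss, E. Anand, Y. Li, Y. Yue, A. Wierman (2023). Online adaptive policy selection in time-varying systems: no-regret via contractive perturbations. *NeurIPS*.
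- N. Littlestone (1988). Learning quickly when irrelevant attributes abound. *Machine Learning*.
- Z. Lu, Y. J. Sun, Z. Zhang (2025). Population dynamics control with partial observations. arXiv:2502.14079.
- E. Minasyan, P. Gradu, M. Simchowitz, E. Hazan (2021). Online control of unknown time-varying dynamical systems. *NeurIPS*.
- Y. Xu (2026). Online control via counterfactual tracking. arXiv:2607.13029.

## A Additional preliminaries

**Fact 9** (Geulen et al., 2010). *Consider $N\ge2$ experts with oblivious losses in $[0,1]$, where changing experts costs $S\ge1$. An algorithm running in time $\mathrm{poly}(N,T)$ has expected regret $O(\sqrt{ST\ln N})$, switching costs included.*

**Fact 10** (Golowich et al., 2024). *If $\underline\alpha=\overline\alpha$, the deterministic polynomial-time algorithm GPC-Simplex has regret $\tilde O(L\tau^{7/2}\sqrt{dT})$ against $\mathcal K_\tau^\triangle$.*

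Fact 10 is used only for Theorem 6(d). We need it only at a single strength, where the state is affine in the parameters of GPC-Simplex.

## B Proof of Theorem 6

**Overview.** Section B.1 reduces regret to sensitivity. Sections B.2 and B.3 bound the sensitivity in the two regimes, and Section B.4 combines the bounds.

### B.1 From sensitivity to regret

Say a reference with trajectory $(x_t',u_t')$ has *recovery cost* $S$ if its tracking rule, started at any time from any state, ensures $\sum_t(\|x_t-x_t'\|+\|u_t-u_t'\|)\le S$.

Each $c_t$ has range at most $4L$, and each change of reference adds at most $LS$ to the cost. By Fact 9, Algorithm 1 with $N$ references of recovery cost $S\ge1$ exceeds the cost of the best reference, in expectation, by
$$O(L\sqrt{ST\ln N}). \tag{2}$$

We use two tracking rules.

- *Feedback.* For a linear policy $K$, play $Kx_t$. The recovery cost is at most $4S(K)$.
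- *Copying.* Play $u_t'$. The gap $x_t-x_t'$ is then multiplied by $(1-\gamma_t)(1-\|u_t'\|)A$ at each step.

**Lemma 11.** *If $K,K'$ are admissible and $\|K-K'\|\le\epsilon$, their total costs differ by at most $5LT\epsilon\sum_{k<T}\lambda_k(K)$. If $S(K)\le S$ throughout a class, regret $O(Ld\sqrt{ST\ln T})$ against that class is achievable.*

*Proof.* We have $\|F_K(x)-F_{K'}(x)\|\le2\epsilon$. Replacing $K'$ by $K$ one step at a time gives $\|x_t(K)-x_t(K')\|\le2\epsilon\sum_{k<T}\lambda_k(K)$. The controls differ by at most $\epsilon$ more, which proves the first claim.

For the second, assume $S\le T$, since otherwise the bound is trivial. By a volume argument, the class contains an $\epsilon$-net of size at most $(3/\epsilon)^{d^2}$. Take $\epsilon=1/(ST)$, use the net as references with feedback tracking, and apply (2). ∎

### B.2 Comparison with a Markov chain

Let $K^0$ be $K$ with every column scaled down to norm $a_{\min}$. Let $P:=(1-a_{\min})A+BK^0$, a stochastic matrix.

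**Lemma 12.** *Every $K\in\mathcal K_{\tau,\delta}$ has $\lambda_k(K)\le(1+3\delta)^k$. If $\delta\tau\le1/20$, then $\kappa(P^\tau)\le0.6$ and $S(K)\le6\tau$.*

*Proof.* The remainder
$$E(x):=F_K(x)-Px=-(\langle a,x\rangle-a_{\min})Ax+B(K-K^0)x$$
has norm at most $2\delta$ and is $3\delta$-Lipschitz on $\Delta^d$. Two trajectories with the same perturbations satisfy
$$x_{t+1}-y_{t+1}=(1-\gamma_t)\big[P(x_t-y_t)+E(x_t)-E(y_t)\big]. \tag{3}$$
This gives the first claim.

Next, $\|F_K^\tau(p)-P^\tau p\|\le2\delta\tau$, and mixing gives $\|F_K^\tau(p)-F_K^\tau(q)\|\le1$. Hence $\kappa(P^\tau)\le\frac12+2\delta\tau\le0.6$. Unrolling (3),
$$\lambda_\tau\le0.6+\sum_{k<\tau}3\delta(1+3\delta)^k\le0.6+e^{0.15}-1\le0.8.$$
Submultiplicativity yields $S(K)\le5\tau e^{0.15}\le6\tau$. ∎

### B.3 Gaining a logarithm under a cap

Assume $\overline\alpha<1$. Fix $K\in\mathcal K_{\tau,\delta}$ and a perturbation sequence, and index time from $0$. For any sequence $b$ with entries in $[1-a_{\max},1-a_{\min}]$, define
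$$M_s:=(1-\gamma_s)(b_sA+BK)+\gamma_sw_s\mathbf 1^\top,\qquad M_{t:s}:=M_{t-1}\cdots M_s,\qquad X_t(b,p):=\frac{M_{t:0}\,p}{\|M_{t:0}\,p\|}.$$
The column sums of $M_s$ lie in $[1-\delta,1+\delta]$. A closed-loop trajectory satisfies $x_t=X_t(b,x_0)$ for its own untreated fractions $b_s=1-\langle a,x_s\rangle$.

The next lemma saves a factor $\sqrt\delta$ over the obvious Lipschitz bound in $b$.

**Lemma 13** (Averaging). *Let $\delta\le1/2$, $n\ge1/\delta$ and $t\le n$. Then*
$$\|X_t(b,p)-X_t(b',p)\|\le\Lambda\max_{s<t}|b_s-b_s'|,\qquad\text{where }\Lambda=O\!\left(\frac{n\sqrt\delta}{1-\overline\alpha}\right).$$

*Proof.* Each $M_s$ is a sum of three nonnegative matrices, with norms $(1-\gamma_s)b_s$, $(1-\gamma_s)a_{\max}$ and $\gamma_s$. These three numbers sum to at most $1+\delta$. Expand the product as
$$M_{t:0}\,p=\sum_{\omega\in\{1,2,3\}^t}v_\omega,\qquad v_\omega\ge0.$$
Let $\mu$ be the distribution on words proportional to $\|v_\omega\|$. Let $\nu$ be the product distribution whose $s$-th marginal is proportional to the three norms above. Since $\|M_{t:0}\,p\|\ge(1-\delta)^t$,
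$$\mu\le\Big(\frac{1+\delta}{1-\delta}\Big)^t\nu\le e^{3\delta n}\nu.$$

Differentiate in $b$ along a direction $\beta$ with $\|\beta\|_\infty\le1$. Then $\dot v_\omega=G(\omega)v_\omega$, where $G(\omega):=\sum_s(\beta_s/b_s)\mathbb 1[\omega_s=1]$. Consequently
$$\|\dot X_t\|\le\mathbb E_\mu|G-\mathbb E_\mu G|\le2\,\mathbb E_\mu|G-\mathbb E_\nu G|.$$
Under $\nu$, the terms of $G$ are independent, and each has range at most $1/(1-\overline\alpha)$. Hoeffding's inequality and the density bound give
$$\mu\big(|G-\mathbb E_\nu G|>r\big)\le\min\big\{1,\ 2\exp\big(3\delta n-2(1-\overline\alpha)^2r^2/n\big)\big\}.$$
Integrating over $r$, and using $\delta n\ge1$, gives $\|\dot X_t\|\le\Lambda$. Finally, integrate along the segment from $b$ to $b'$. ∎

**Lemma 14.** *Under the hypotheses of Theorem 6(b), $S(K)=O(\delta^{-1.12})$.*

*Proof.* Set $n:=\lceil\delta^{-1.1}\rceil$, $\eta:=\delta\Lambda$ and $R:=\delta^{-0.02}$. We take $\delta_0$ small enough for each estimate below. In particular, $\eta=O(\delta^{0.4}/(1-\overline\alpha))\le\delta^{0.3}$. In Steps 1–3, $b$ is arbitrary and all times lie in $[0,n]$.

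Call a nonnegative matrix $E$

- *balanced* if $\|Ee_i\|\le R\|Ee_j\|$ for all $i,j$;
- *overlapping* if $\|Ee_i\wedge Ee_j\|\ge\|Ee_i\|/(2R)$ for all $i,j$.

Both properties are preserved by nonnegative linear combinations.

**Step 1: unperturbed products.** Let $M^0_{t:s}$ be the product with every $\gamma_r$ set to $0$. Fix $s$, and let $p^j_r$ be the normalized $j$-th column of $M^0_{r:s}$. Apply Lemma 13 without perturbations, taking $b'$ from the unperturbed trajectory started at $e_j$. This gives $\|p_r^j-F_K^{r-s}(e_j)\|\le\eta$. By mixing,
$$\|p^i_r-p^j_r\|\le4\cdot4^{-\lfloor(r-s)/\tau\rfloor}+2\eta. \tag{4}$$

The column sums are $\|M^0_{t:s}e_j\|=\prod_{r=s}^{t-1}(b_r+\langle a,p_r^j\rangle)$. Each factor is at least $1/2$, and $|\langle a,p^i_r-p^j_r\rangle|\le\frac\delta2\|p^i_r-p^j_r\|$. Hence
$$\ln\frac{\|M^0_{t:s}e_i\|}{\|M^0_{t:s}e_j\|}\le\delta\sum_{r=s}^{t-1}\|p^i_r-p^j_r\|\le6\delta\tau+2\delta n\eta\le0.015\ln(1/\delta)+1\le\ln R.$$
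So $M^0_{t:s}$ is balanced. If $t-s=2\tau$, then (4) gives $\|p^i_t\wedge p^j_t\|\ge1/2$, so $M^0_{t:s}$ is also overlapping.

**Step 2: perturbed products.** Expand according to the first time a perturbation term is chosen. For some coefficients $\zeta_r\ge0$,
$$M_{t:s}=\zeta_tM^0_{t:s}+\sum_{r=s}^{t-1}\zeta_r\,(M_{t:r+1}w_r)\,\mathbf 1^\top M^0_{r:s}.$$
Each term in the sum has rank at most one and is balanced by Step 1, so it is also overlapping. Therefore every $M_{t:s}$ is balanced, and it is overlapping when $t-s=2\tau$.

**Step 3: forgetting for fixed $b$.** Let $H_s:=M_{n:s}^\top\mathbf 1$. Its entries are within a factor $R$ of each other. The matrices
$$Q_{t:s}:=\mathrm{diag}(H_t)\,M_{t:s}\,\mathrm{diag}(H_s)^{-1}$$
are stochastic and satisfy $Q_{t:r}Q_{r:s}=Q_{t:s}$. Let $t-s=2\tau$, and order $i,j$ so that $H_s(i)\ge H_s(j)$. Since $H_s(i)\le(\max H_t)\|M_{t:s}e_i\|$,
$$\|Q_{t:s}e_i\wedge Q_{t:s}e_j\|\ge\frac{(\min H_t)\,\|M_{t:s}e_i\wedge M_{t:s}e_j\|}{(\max H_t)\,\|M_{t:s}e_i\|}\ge\frac1{2R^2}.$$
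There are $\lfloor n/(2\tau)\rfloor\ge\delta^{-0.09}$ disjoint blocks of this length. Thus $\kappa(Q_{n:0})\le\exp(-\delta^{-0.05}/2)\le1/(8R)$.

The map $X_t(b,\cdot)$ is a composition of two maps. The first reweights $p$ by the column sums of $M_{t:0}$ and normalizes, and is $2R$-Lipschitz by balance. The second applies the column-normalized version of $M_{t:0}$, which is $Q_{n:0}$ when $t=n$. So $X_t(b,\cdot)$ is $2R$-Lipschitz for all $t\le n$, and $X_n(b,\cdot)$ is $\frac14$-Lipschitz.

**Step 4: closing the loop.** Let $x_t,y_t$ be closed-loop trajectories with untreated fractions $b,b'$, and put $m:=\max_{t\le n}\|x_t-y_t\|$. Then $|b_s-b'_s|\le\delta m$, so Lemma 13 gives
$$\|x_t-y_t\|\le\|X_t(b,x_0)-X_t(b,y_0)\|+\eta m.$$
Maximizing over $t$ gives $m\le4R\|x_0-y_0\|$. Taking $t=n$ then gives $\lambda_n\le\frac14+4R\eta\le\frac12$. By submultiplicativity, $S(K)\le8Rn=O(\delta^{-1.12})$. ∎

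### B.4 Proof of Theorem 6

**(a)** Combine Lemmas 11 and 12.

**(b)** If $\delta\tau\le1/20$, use (a). Otherwise $1/\delta<20\tau$, so Lemma 14 gives $S(K)=O(\tau^{6/5})$. Apply Lemma 11.

**(c)** Use a net of radius $e^{-3\delta T}/T^2$, so that $\ln N=O(d^2(\delta T+\ln T))$. By Lemmas 11 and 12, passing to the net costs $O(L)$. Copying has recovery cost $2/\underline\alpha$. Apply (2).

**(d)** Take a grid on $[\underline\alpha,\overline\alpha]$ of mesh $\epsilon=1/(20\tau T)$. Keep the points $\alpha$ with $(1-\alpha)^\tau\kappa(A^\tau)\le0.85$. For each, use as a reference GPC-Simplex at the single strength $\alpha$ with mixing parameter $6\tau$. By the choice of points, copying has recovery cost $O(\tau)$.

Given $K\in\mathcal K_{\tau,\delta}$, choose a grid point $\alpha$ within $\epsilon$ of $a_{\min}$. Choose $K'$ of constant strength $\alpha$ with $\|K'-K^0\|\le\epsilon$. By Lemmas 11 and 12, the costs of $K$ and $K'$ differ by $O(L\tau(\delta+\epsilon)T)$.

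The matrix $P':=(1-\alpha)A+BK'$ satisfies $\kappa((P')^\tau)\le0.6+2\epsilon\tau\le0.7$. Since $2(0.7)^6<1/4$, we have $K'\in\mathcal K^\triangle_{6\tau}$.

It remains to check that $\alpha$ was kept. With $r:=(1-\alpha)^\tau$, the matrix $(P')^\tau-rA^\tau$ is nonnegative with column sums $1-r$. Hence $r\kappa(A^\tau)\le\min\{r,\,1.7-r\}\le0.85$. Fact 10 and (2) finish the proof. ∎

## C Proof of Lower Bounds

### C.1 From separation to linear regret

Both constructions for Theorem 7 start at $x_1=e_o$, where $o$ is a source category that is empty from time $2$ on. They use policies $K_\theta$, $\theta\in[0,1]$, which differ only in column $o$, and that column is continuous in $\theta$. So all $K_\theta$ share one closed loop after the first step.

Let $s(x)=\langle v,x\rangle$ with $\|v\|_\infty\le1$. Let $I_+:=[0.1,0.2]$ and $I_-:=[-0.2,-0.1]$.

**Lemma 15.** *Suppose there are a set $\mathcal R$ of states and two perturbation sequences of length $\ell$ that agree in their first $2n$ terms. Suppose their closed-loop maps $\Phi_+,\Phi_-$ send $\mathcal R$ into itself, and that:*

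1. *Some initial perturbation sequence of length $t_0$ brings every $K_\theta$ into $\mathcal R$, with $s\le-0.2$ for $\theta=0$ and $s\ge0.2$ for $\theta=1$.*
2. *From any $x\in\mathcal R$, each of the first $n$ pairs of steps changes $s$ by at most $0.01/n$.*
3. *For $x\in\mathcal R$, if $s(x)$ is the left endpoint of $I_\pm$ then $s(\Phi_\pm(x))\le-0.2$. If it is the right endpoint, then $s(\Phi_\pm(x))\ge0.2$.*

*Then every controller has worst-case regret at least $0.05L\sqrt n\,\lfloor(T-t_0)/\ell\rfloor$ against $\{K_\theta\}$.*

*Proof.* After the initial sequence, divide time into epochs of length $\ell$. We maintain a compact parameter interval $J$ whose image under $\theta\mapsto s(x_t(K_\theta))$ covers $[-0.2,0.2]$ at the start $t$ of each epoch. Initially $J=[0,1]$. By continuity, $J$ has compact subintervals $J_\pm$ with images exactly $I_\pm$.

Draw independent uniform signs $\sigma_1,\dots,\sigma_n$ with partial sums $Z_i$. Use the cost $-L\sigma_is(x)$ at time $t+2(i-1)$, and zero cost at all other times. If $Z_n\ge0$, complete the epoch according to $\Phi_+$ and replace $J$ by $J_+$. Otherwise use $\Phi_-$ and $J_-$. Condition 3 restores the invariant.

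This random instance is oblivious. The controller's state at each bet is independent of the current sign, so its expected cost is zero.

Take $\theta$ in the final interval, which lies in all earlier ones. Let $s_1,\dots,s_n$ be its values of $s$ at the bets of any one epoch. By condition 2 and summation by parts,
$$\sum_i\sigma_is_i=s_nZ_n-\sum_{i<n}(s_{i+1}-s_i)Z_i\ge0.09|Z_n|-\frac{0.01}n\sum_{i<n}|Z_i|.$$
Since $\sqrt{i/2}\le\mathbb E|Z_i|\le\sqrt i$, the right side has expectation at least $0.05\sqrt n$. Sum over epochs. ∎

In both constructions, $B$ is the identity and $h:=c_0\delta$ for a sufficiently small universal $c_0>0$.

### C.2 Proof of Theorem 7(a)

The categories are two cohorts $1,2$, a resource $3$, a sink $4$, and the source $o$. Let $Ae_1=e_2$ and $Ae_j=e_3$ for $j\ne1$. The policies are given by
$$Ke_1=(1-2h)e_2+he_4,\qquad Ke_2=(1-h)e_1+he_4,\qquad Ke_3=(1-51h)e_3+he_4,$$
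$$Ke_4=e_4,\qquad K_\theta e_o=\tfrac12\big(\theta e_1+(1-\theta)e_2+e_3\big).$$
All strengths lie in $[1-50h,1]\subseteq[1-\delta,1]$. In this subsection, subscripts denote coordinates. When the source is empty, $x'=F_K(x)$ satisfies
$$x_1'=(1-h)x_2,\qquad x_2'=\big(1-2h+h(x_1+50x_3)\big)x_1,\qquad x_4'=x_4+h(1-x_4).$$

**Mixing.** The last equation gives $\|F_K^t(p)-e_4\|\le2(1-h)^{t-1}$. Hence $K_\theta\in\mathcal K_{\tau,\delta}$ whenever $\tau\ge3/h$.

**An invariant region.** Let $\Psi$ be two steps with perturbation $(\gamma,w)=(10h,e_3)$. One step swaps $x_1$ and $x_2$ and preserves $x_3$, up to $O(h)$. Therefore
$$\Psi(x)_i=x_i\big(1+h(x_i+50x_3-23)+O(h^2)\big),\qquad i=1,2. \tag{5}$$
Put $m:=x_1+x_2$, and define the convex set
$$\mathcal R:=\{x:\ x_o=0,\ \ x_4\le0.1,\ \ 1/3\le m\le2/3\}.$$
The bound on $x_4$ is preserved because $(1-10h)(0.1+h)\le0.1$. The map $\Psi$ changes $m$ by $O(h)$. If $m\le0.4$, then $x_3\ge0.5$ and (5) shows that $m$ increases. If $m\ge0.6$, then $x_3\le0.4$ and $m$ decreases. So $\Psi(\mathcal R)\subseteq\mathcal R$.

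**Separation.** Let $s(x):=x_1-x_2$ and $\rho:=\ln(x_1/x_2)$, so that $s=m\tanh(\rho/2)$. By (5), $\Psi$ adds $hs+O(h^2)$ to $\rho$.

Suppose $x\in\mathcal R$ and $s(x)\ge0.02$. Then $\tanh(\rho/2)\ge0.03$. By induction, all later iterates have $s\ge0.01$, and each application of $\Psi$ increases $\rho$ by at least $h/200$. After some fixed number $k=O(1/h)$ of applications, $\tanh(\rho/2)\ge0.6$ and so $s\ge0.2$. The case $s(x)\le-0.02$ is symmetric.

**Conclusion.** Since $\Psi$ changes $s$ by $O(h)$, we can choose $n=\Theta(1/h)$ so that this change is at most $0.01/(n+1)$. Choose $w_\pm\in\mathcal R$ with $m=1/2$ and $s(w_\pm)=\mp0.15$, and set
$$\Phi_\pm(x):=\Psi^k\big(\tfrac12\Psi^{n+1}(x)+\tfrac12w_\pm\big).$$
The averaging with $w_\pm$ is realized by changing the perturbation at step $2n+2$. Just after that step, states that began at the left and right endpoints of $I_\pm$ have $s\le-0.02$ and $s\ge0.02$ respectively. Separation then gives condition 3 of Lemma 15.

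Condition 2 holds by the choice of $n$. Condition 1 holds with one unperturbed step, after which $s=\theta-1/2$. Since $\ell=O(1/h)$, the regret is $\Omega(L\sqrt h\,T)$. ∎

### C.3 Proof of Theorem 7(b)

Let $k:=\lceil3h^{-1}\ln(1/h)\rceil$. The categories are ages $0,\dots,3k-1$, an absorbing type $D$, and the source $o$. The matrix $A$ fixes $e_D$ and advances age cyclically, except for a small leak at age $0$:
$$Ae_0=(1-h^2)e_1+h^2e_D.$$
For the source, let $Ae_o=\frac12(e_0+e_D)$. For $j\ne o$, let $Ke_j=a_jAe_j$, where
$$a_j=\overline\alpha\ \ (j<k),\qquad a_D=\overline\alpha-h,\qquad a_j=\overline\alpha-2h\ \ (j\ge k).$$
Finally, let $K_\theta e_o=\overline\alpha Ae_o+h(\theta-\frac12)(e_D-e_0)$. These policies are admissible and have modulation $2h\le\delta$.

When the source is empty, one step first multiplies each coordinate $j$ by $1+a_j-\langle a,x\rangle$ (*selection*) and then applies $A$. Relative to $D$, selection changes the logarithm of a cohort's mass by between $0.9h$ and $1.1h$. The change is upward at ages below $k$ and downward at the other ages.

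**Mixing.** Start after the first step, and divide all masses by the cumulative selection factor of $D$. In these units, the mass of $D$ never decreases.

In the first cycle of $3k$ steps, every cohort passes the leak with at least $e^{-2.2hk}$ times its initial mass. Afterwards $D$ has mass at least $h^2e^{-2.2hk}\ge e^{-3hk}$.

Each full cycle multiplies each cohort by at most $e^{-0.7hk}$, and a partial cycle multiplies it by at most $e^{1.1hk}$. So at any time after $j\ge1$ full cycles, the distance to $e_D$ is at most $2e^{(4.1-0.7j)hk}$. If $t\ge30ki$ with $i\ge1$, then $j\ge9i$, and this distance is at most $2\cdot4^{-i}$. Hence $K_\theta\in\mathcal K_{30k,\delta}$.

**Separation.** Let $\mathcal R$ be the open segment between $e_0$ and $e_D$. Write $p$ for the mass of $D$, $\rho:=\ln\frac p{1-p}$, and $s:=2p-1=\tanh(\rho/2)$.

Consider one cycle whose only perturbation is $(\gamma,e_k)$ at step $k$, with $\gamma<1$. The newcomers join the single existing cohort. The cycle therefore maps $\mathcal R$ into itself, and induces an increasing map $G_\gamma$ on $\rho$.

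We claim that $G_\gamma'\ge1+ch$ on $[-1,1]$ for every $\gamma$. In the coordinate $\rho$, the three kinds of move have the following derivatives.

| Move | Effect on $p$ | Derivative in $\rho$ |
|---|---|---|
| Selection, $\epsilon=\pm h$ | $p'=p+\epsilon p(1-p)$ | $1+\dfrac{h^2p(1-p)}{(1+\epsilon(1-p))(1-\epsilon p)}$ |
| Leak | $p'=p+h^2(1-p)$ | $p/p'$ |
| Perturbation | $p'=(1-\gamma)p$ | $(1-p)/(1-p')$ |

Start from $|\rho|\le1$.

- Every selection step has derivative at least $1$. During the first $\lfloor1/h\rfloor$ steps $|\rho|\le3$, so these steps together contribute a factor $1+\Omega(h)$.
- The leak occurs in the first step, when $p\ge1/4$. It contributes at least $1-4h^2$.
- The perturbation occurs when $p=O(e^{-0.9hk})\le h^2$. It contributes at least $1-h^2$.

Multiplying these factors proves the claim.

For $\rho_0\in[-1,1]$, we have $G_0(\rho_0)\ge\rho_0+0.7hk>0$, while $G_\gamma(\rho_0)\to-\infty$ as $\gamma\to1$. So some $\gamma(\rho_0)$ sends $\rho_0$ to $0$.

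Given an interval $[\rho_0-r,\rho_0+r]\subseteq[-1,1]$, run one cycle with $\gamma(\rho_0)$ and then repeat cycles with $\gamma(0)$. The first cycle sends the endpoints to values at most $-r$ and at least $r$. Each later cycle preserves signs and satisfies $|G_{\gamma(0)}(\rho)|\ge(1+ch)\min\{|\rho|,1\}$. After $O(h^{-1}\ln(2/r))$ cycles, and from then on, the endpoints have $\rho\le-1$ and $\rho\ge1$. In particular they have $s\le-0.2$ and $s\ge0.2$.

**Conclusion.** Apply this procedure to the $\rho$-intervals corresponding to $I_\pm$. This gives maps $\Phi_\pm$ satisfying condition 3 of Lemma 15, with a common length $\ell=O(k/h)$.

After one unperturbed step from $e_o$, we have $s=h(2\theta-1)$. The same procedure gives condition 1 with $t_0=O(kh^{-1}\ln(1/h))=O(\delta^{-3})$.

The first $k-1$ steps of $\Phi_\pm$ are unperturbed, and each changes $s$ by at most $h$. So condition 2 holds with $n=\lfloor1/(200h)\rfloor$. The regret is $\Omega(L\sqrt n\,T/\ell)=\Omega(Lh^{3/2}T/\ln(1/h))$. ∎

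### C.4 Proof of Theorem 8

We reduce from 3-SAT on $n$ variables. The dynamics multiply each control by the next untreated fraction, which lets a linear cost penalize fractional assignments.

**The system.** There are $d=3n+4$ categories: a sink and three lines $C_i,Y_i,Z_i$ for $1\le i\le n+1$. The matrix $A$ advances each line, sends the end of each line to the sink, and fixes the sink. The matrix $B$ fixes $e_{Y_1}$ and $e_{Z_1}$, and sends all other categories to the sink.

Time is divided into periods of $n+2$ steps, each starting at $e_{C_1}$. The only perturbation is $(1,e_{C_1})$, at the last step of each period.

Within a period, write $\alpha_j:=\|u_j\|$, $y_j:=u_j(Y_1)$ and $z_j:=u_j(Z_1)$. Then
$$x_{j+i}(Y_i)=y_j\prod_{r=j+1}^{j+i-1}(1-\alpha_r), \tag{6}$$
and likewise for $Z$. Define the *mass* of the positive literal of variable $j$ as $x_{n+2}(Y_{n+2-j})$, and that of the negative literal as $x_{n+2}(Z_{n+2-j})$. These masses are at most $y_j$ and $z_j$ respectively.

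**The costs.** Let $\alpha_0:=1/(20(n+1))$ and $h:=\delta/2\le\alpha_0$. The cost of a period is $\sum_{j=1}^nV_j+W$, where
$$V_j:=y_j(\alpha_0+h-\alpha_{j+1})+z_j(\alpha_{j+1}-\alpha_0)+\mathrm{dist}\big(\alpha_{j+1},[\alpha_0,\alpha_0+h]\big),$$
$$W:=\max_{\text{clauses}}\big(\alpha_0/2-\text{total mass of the clause's literals}\big)_+.$$
By (6), $y_j\alpha_{j+1}=y_j-x_{j+2}(Y_2)$ and $z_j\alpha_{j+1}=z_j-x_{j+2}(Z_2)$. So the period cost is a sum of convex, $4$-Lipschitz per-step costs.

Projecting $\alpha_{j+1}$ onto $[\alpha_0,\alpha_0+h]$ does not increase $V_j$, since $|y_j-z_j|\le1$. Therefore $V_j\ge h\min\{y_j,z_j\}\ge0$.

**Unsatisfiable formulas.** If some $j$ has $\min\{y_j,z_j\}\ge\alpha_0/12$, the period costs at least $h\alpha_0/12$. Otherwise, declare variable $j$ true when $y_j\ge z_j$. Some clause is then false, and each of its literals has mass below $\alpha_0/12$. This gives $W\ge\alpha_0/4$.

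So when $T$ is a multiple of $n+2$, every control sequence costs at least $gT$, where $g:=\delta/(480d^2)$.

**Satisfiable formulas.** Fix a satisfying assignment. Prescribe the strengths $\alpha_1=\alpha_0$ and $\alpha_{j+1}=\alpha_0+h\,\mathbb 1[\text{variable }j\text{ is true}]$. Then $\prod_{r\le n+1}(1-\alpha_r)\ge0.9$.

Let every column of $K$ outside the line $C$ be $\alpha_0e_{\rm sink}$. Give column $C_j$ the norm
$$\alpha_0+\frac{\alpha_j-\alpha_0}{\prod_{r<j}(1-\alpha_r)}\in[\alpha_0,\alpha_0+\delta].$$
For $j\le n$, place this weight on $Y_1$ if variable $j$ is true and on $Z_1$ otherwise. For $j=n+1$, place it on the sink.

By induction, $x_j(C_j)=\prod_{r<j}(1-\alpha_r)$ and $K$ plays the prescribed strengths. Thus every $V_j$ is zero. Every true literal has mass at least $0.81\alpha_0$, so $W=0$.

Without perturbations, and from any state, the line $C$ empties in $n+1$ steps and the other two lines empty in $n+1$ more. Hence $K\in\mathcal K_{d,\delta}$, and its total cost is zero.

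**The decision procedure.** If $c$ is small enough, the assumed regret is at most $gT/2$ for some $T=\mathrm{poly}(n)$ divisible by $n+2$. Run the controller, and accept if its total cost is below $gT$. The state resets every period, so the simulation uses rationals of polynomial length.

An unsatisfiable formula is never accepted. The total cost is nonnegative, so by Markov's inequality a satisfiable formula is accepted with probability at least $1/2$. Thus 3-SAT is in $\mathsf{RP}$. ∎

## D Discussion

The threshold in Theorem 1 is a worst case over dimensions. For $\overline\alpha=1$ it is attained with five categories. For $\overline\alpha<1$ the dimension of our example grows as $\delta\to0$, and we do not know the threshold in a fixed dimension.

The upper bounds assume an oblivious adversary, and we have not optimized their dependence on $d$. Theorem 8 uses a mixing time that grows with $d$, so the computational question at constant mixing time remains open.
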